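# THE VOLUME OF THE SET OF POLYHEDRAL PATTERNS IN HIGHER DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $K\subset\mathbb R^d$ be a convex body of diameter $D$, and let $h_1,\dots,h_n$ be hyperplanes in general position. Consider a subdivision of $K$ into finitely many convex cells in which every $(d-1)$-dimensional intersection of two cells lies in some $h_i$. The union of these intersections in $h_i$ is the *plate* of $h_i$. We call the subdivision a *pattern* on $h_1,\dots,h_n$ if

a) the relative interior of every plate is non-empty and connected;

b) the relative interiors of different plates are disjoint.

Thus plates never cross, and they join in the shape of a T. For $d=2$ these are the polygonal patterns of Mikkov [1], now called T-tessellations.

Let $\mu$ be the motion-invariant measure on hyperplanes for which those meeting a segment of length $l$ have measure $2l$. In the plane, $d\mu=d\theta\,d\varrho$. The volume of a set $A$ of patterns with $n$ plates is

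$$\lambda(A)=\frac1{n!}\int \#\{\text{patterns of }A\text{ on }h_1,\dots,h_n\}\;d\mu(h_1)\cdots d\mu(h_n).\tag{1}$$

We distinguish three sets,

$$\Omega_n\supset\Omega_n^{\rm conv}\supset\Omega_n^{\rm nest}.$$

The first consists of all patterns with $n$ plates, and the second of those whose plates are convex. The third consists of the *nested* patterns, which are obtained from $K$ by $n$ successive cuts, each dividing one cell in two. In the plane the first two sets coincide.

In connection with polygonal Markov fields [2], Mikkov proved for the unit square that $\lambda(\Omega_n)^{1/n}=O(\ln\ln n/\ln n)$. Hence the total volume of patterns in any square is finite. Kahn [3] obtained finiteness for every convex planar window by bounding the number of patterns on arbitrary lines. This finiteness is what allows $\lambda$ to be normalized to the completely random T-tessellation of Kiêu et al. [4].

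We ask whether the total volume remains finite when $d\geqslant3$. To our knowledge this has not been examined. Axis-parallel partitions with rectangular plates have been enumerated up to combinatorial equivalence [5, 6], and it is noted in [6] that connected plates need not be rectangular when $d>2$. Nested patterns are the realizations of STIT tessellations [7], whose law is, however, not proportional to $\lambda$.

The answer is different for each of the three sets. Below, $c$ and $C$ denote positive constants depending only on $d$ and $K$. The $k$-fold logarithm and exponential are written $\ln_k$ and $\exp_k$.

**Theorem 1.** If $d\geqslant3$, then for all large $n$

$$c\,n^d\leqslant\ln\lambda(\Omega_n)\leqslant C\,n^d .$$

**Theorem 2.** If $d\geqslant4$, then for all large $n$

$$c\,n^2\leqslant\ln\lambda(\Omega_n^{\rm conv})\leqslant C\,n^2 .$$

**Theorem 3.** If $d\geqslant2$, then as $n\to\infty$

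$$\lambda(\Omega_n^{\rm nest})=\left(\frac{D+o(1)}{\ln_{d-1}n}\right)^n .$$

Replacing $K$ by $aK$ multiplies these volumes by $a^n$, which leads to the following statement.

**Corollary.** For every $a>0$ the total volume of patterns in $aK$ is infinite if $d\geqslant3$. The same holds for patterns with convex plates if $d\geqslant 4$. The total volume $Z(a)$ of nested patterns in $aK$ is finite for all $d\geqslant2$, and

$$\ln_d Z(a)\sim aD\qquad(a\to\infty).$$

If $N$ is the number of plates of a nested pattern with distribution $\lambda/Z(a)$, then $\ln_{d-1}N/(aD)\to1$ in probability.

So the completely random T-tessellation does not exist for $d\geqslant3$. A Gibbs energy of order $n$, such as a multiple of the total area of the plates, does not restore it. Its nested version exists in every dimension, and in $\mathbb R^3$ it has about $\exp\exp(aD)$ plates. One case is not decided here: for convex plates and $d=3$ we do not know whether the total volume is finite.

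Theorems 1 and 2 are proved in Sections 2 and 3, by placing many independent local choices on the same hyperplanes. Theorem 3 is proved in Sections 4 and 5 by induction on the dimension.

## 2. Estimation of the measure of $\Omega_n$

Each plate is a union of some of the pieces into which the other hyperplanes cut $h_i\cap K$. There are at most $Cn^{d-1}$ such pieces. Hence $n$ hyperplanes carry at most $2^{Cn^d}$ patterns, and (1) gives the upper bound in Theorem 1.

For the lower bound let $m\geqslant2$ and $M=4m-1$. Regard $G_k=\{1,\dots,M\}^k$ as an array of unit cubes, and consider its partitions into boxes. The common face of two neighbouring cubes is *closed* if the cubes belong to different boxes. The closed faces in an inner grid hyperplane $H$ form the *wall* in $H$. Components of a wall are taken with respect to adjacency along $(k-2)$-dimensional sides.

A partition is *cross-free* if every $2\times2$ square of cubes contains two neighbours from one box. This is condition b) for the walls.

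**Lemma 1.** For every $k\geqslant2$ there are a set $S\subset G_k$ of cubes, called *holes*, and two families $\mathcal A,\mathcal B$ of cross-free partitions with the following properties.

1. No two holes are neighbours, $G_k\setminus S$ is connected, and each hole is a box of every partition in $\mathcal A\cup\mathcal B$.
2. A face closed both in a member of $\mathcal A$ and in a member of $\mathcal B$ is a face of a hole.
3. Every $H$ contains a face of a hole. So does every wall component of every member of $\mathcal A\cup\mathcal B$.
4. There are $A_1,A_2\in\mathcal A$ and $B_1,B_2\in\mathcal B$ such that any two hole faces in the same $H$ are joined by a chain of hole faces, consecutive ones lying in one wall component of one of these four partitions.
5. $\log_2|\mathcal A|=m^2(2m)^{k-2}$.

**Proof.** Let $k=2$. The holes are the squares congruent to $(1,1)$ or $(3,3)$ modulo 4.

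To define $\mathcal A$, call the columns $x\equiv1$ and the rows $y\equiv3\pmod 4$ *corridors*. They have $m^2$ crossings, and we award each crossing, in any way, to its row or to its column. The boxes are:

- the rectangles left after removing the corridors;
- the holes;
- the maximal runs left in each corridor after removing its holes and the crossings it has lost.

The family $\mathcal B$ is defined in the same way, with the columns $x\equiv3$ and the rows $y\equiv1$ as corridors. Properties 1 and 5 are clear.

A $2\times2$ square has exactly one element with both coordinates odd. If this element is a crossing, it shares a box with one of its two neighbours in the square. Otherwise its row or its column is not a corridor, and the element with both coordinates even shares a box with a neighbour. So the partitions are cross-free.

Every inner grid line borders exactly one corridor, which belongs to one of the two families. In the other family, the only closed faces on this line are hole faces. This gives property 2. In the corridor's own family, all faces on the line are closed except those at lost crossings. The odd positions of a corridor, which include both its ends, are alternately holes and crossings. This gives property 3. For property 4, let the columns win all crossings in $A_1,B_1$, and the rows in $A_2,B_2$.

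Now pass from $k$ to $k+1$. View $G_{k+1}$ as $M$ layers, and take as new holes the copies of $S$ in the $2m$ odd layers. A member of $\mathcal A'$ has an arbitrary member of $\mathcal A$ in each odd layer, while each even layer is one box. A member of $\mathcal B'$ is obtained from some $B\in\mathcal B$ by extending its boxes other than holes through all the layers, and dividing the columns over $S$ into single cubes. Properties 1 and 5 persist.

The new partitions are cross-free within each layer. A $2\times2$ square meeting two layers has two cubes in an even layer, which settles $\mathcal A'$. It also has two cubes lying over the same element of $G_k\setminus S$, which settles $\mathcal B'$.

A hyperplane between two layers is entirely closed in $\mathcal A'$, while in $\mathcal B'$ only its hole faces are closed. So properties 2–4 hold for it. In any other hyperplane, the wall components of $\mathcal A'$ are the old components placed in odd layers. Those of $\mathcal B'$ are the old components extended through all layers. Properties 2 and 3 follow. For property 4, repeat $A_i$ in all odd layers and extend $B_i$. Hole faces in one layer are then joined as before, and hole faces above one another lie in one component of the extension of $B_1$. The lemma is proved.

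Apply the lemma with $k=d-1$. Fill the odd layers of $G_d$ with members of $\mathcal A$ and the even layers with members of $\mathcal B$, beginning with $A_1,B_1,A_2,B_2$. Then fuse the $M$ cubes over each hole into one *rod*.

The resulting partition is cross-free. Indeed, a $2\times2$ square meeting two layers lies over a pair of neighbours in $G_{d-1}$. If one of them is a hole, the square contains two cubes of a rod. Otherwise, by property 2, the face between them is open in one of the two layers.

All its walls are non-empty and connected. A wall between two layers is a copy of $G_{d-1}\setminus S$. In any other wall, every face is joined within its layer to the side of a rod, by property 3. The sides of the rods are joined to each other in the first four layers, by property 4.

The number of partitions so obtained is at least $|\mathcal A|^{2m-2}\geqslant2^{m^d}$.

Take $m=\lfloor n/4d\rfloor$ and scale $G_d$ to a fixed cube $Q$ in the interior of $K$. The grid, including the facets of $Q$, uses $4dm$ hyperplanes. Use the remaining hyperplanes, fewer than $4d$, to cut slices off $K$ parallel to a facet of $Q$ and away from $Q$. Then cut out $Q$ by $2d$ successive cuts and fill it with any of our partitions.

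Now move each hyperplane by at most $c/n$ within $K$. For small $c$, parallel hyperplanes stay disjoint in $K$ and the grid keeps its incidences. The boxes become convex polytopes, and conditions a) and b) are preserved. The hyperplanes range over $n$ disjoint sets, each of measure at least $cn^{-d}$. Therefore

$$\lambda(\Omega_n)\geqslant(cn^{-d})^n\,2^{m^d},$$

and Theorem 1 follows.

## 3. Estimation of the measure of $\Omega_n^{\rm conv}$

A convex plate is the intersection of $h_i\cap K$ with some half-spaces bounded by the other hyperplanes. Hence $n$ hyperplanes carry at most $3^{n(n-1)}$ patterns with convex plates. This gives the upper bound in Theorem 2.

Let $d\geqslant4$ and $m=\lfloor (n-2d+8)/4\rfloor$. Let $F$ be a regular $m$-gon of small fixed circumradius $w$, and place

$$\Pi=F\times F\times[-w,w]^{d-4}$$

in the interior of $K$. Cut out $\Pi$ by successive cuts along its $2m+2d-8$ facet hyperplanes. At most three preliminary cuts away from $\Pi$ will bring the final number of plates to $n$.

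Cut off each corner of $F$ by a line through the points at one third of the two adjacent sides. In the first factor these lines give hyperplanes $g_1,\dots,g_m$, which cut caps $X_1,\dots,X_m$ from $\Pi$. In the second factor they give hyperplanes $g'_j$ and caps $Y_j$. The $X_i$ are pairwise disjoint, and so are the $Y_j$, but every $X_i\cap Y_j$ has interior points.

Choose any $R\subset\{1,\dots,m\}^2$. Subdivide $\Pi$ into the closures of the part outside all caps and of the sets

$$X_i\setminus\bigcup_{j:\,(i,j)\notin R}Y_j,\qquad Y_j\setminus\bigcup_{i:\,(i,j)\in R}X_i .$$

Each cell is an intersection of $\Pi$ with half-spaces, so it is convex. The plates in $g_i$ and $g'_j$ are the closures of

$$(g_i\cap\Pi)\setminus\bigcup_{j:\,(i,j)\notin R}Y_j,\qquad (g'_j\cap\Pi)\setminus\bigcup_{i:\,(i,j)\in R}X_i .$$

They are convex and of dimension $d-1$. If $(i,j)\in R$, the second plate lies on one side of $g_i$. Otherwise the first lies on one side of $g'_j$. Thus no plates cross, and we obtain $2^{m^2}$ different patterns.

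The intersection and disjointness properties used here hold with a margin $cm^{-2}$. For large $n$ they survive when each hyperplane is moved by at most $n^{-3}$ within $K$. Therefore

$$\lambda(\Omega_n^{\rm conv})\geqslant(cn^{-3d})^n\,2^{m^2},$$

and Theorem 2 follows.

## 4. Estimation of the measure of $\Omega_n^{\rm nest}$ from below

Write $\lambda_n(B)$ for the volume of nested patterns with $n$ plates in a convex body $B$, with $\lambda_0(B)=1$. When a pattern is built in stages, the multinomial coefficient distributing $h_1,\dots,h_n$ among the stages combines with the factorial in (1). Volumes can therefore be computed stage by stage, each pattern being counted as many times as it can be built.

A nested pattern has at least one *cutting tree*. This is a binary tree with $n$ nodes carrying the hyperplanes, in which the two subtrees of a node describe the cuts on its two sides. There are at most $4^n$ shapes of trees, so $n$ hyperplanes carry at most $4^nn!$ nested patterns.

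We also allow $B$ to be a convex body within a hyperplane $E$. The map $h\mapsto h\cap E$ takes $\mu$ to an invariant measure with the same normalization. Hence $\lambda_n(B)$ is the same whether computed in $E$ or in $\mathbb R^d$. The components of $\mathbb R^d\setminus\bigcup h_i$ will be called *chambers*.

**Lemma 2.** If every chamber meeting $B$ also meets $B'$, then $h_1,\dots,h_n$ carry at least as many nested patterns in $B'$ as in $B$. In particular, $B\subset B'$ implies $\lambda_n(B)\leqslant\lambda_n(B')$.

**Proof.** A tree sorts the chambers into $n+1$ groups. It is a cutting tree in $B$ exactly when every group has a chamber meeting $B$. In that case it is a cutting tree in $B'$ too. The pattern in $B'$ determines the grouping of the chambers meeting $B$, and hence the pattern in $B$. The lemma is proved.

The following construction iterates the arrangement of long parallel segments and short crossbars in [3, Lemma 5.1].

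Fix $0<l<D$. For some $w>0$ the body $K$ contains a copy of $Q_d=[0,l]\times[0,w]^{d-1}$. We show by induction on $d$, with constants now depending on $l$ and $w$, that

$$\lambda_n(Q_d)^{1/n}\geqslant\frac{l-o(1)}{\ln_{d-1}n}.\tag{2}$$

Consider the sections $Q_{d-1}\times\{iw/m\}$, $0\leqslant i\leqslant m$. The hyperplanes separating two given consecutive sections have measure at least $cm^{-d}$. One such hyperplane from each gap divides $Q_d$ into $m+1$ cells, each containing a copy of $Q_{d-1}$.

Put a nested pattern with $s_i$ plates into the $i$-th cell, where $\sum s_i=n-m$ and the $s_i$ differ by at most one. No pattern is built more than $\binom nm$ times, so Lemma 2 gives

$$\lambda_n(Q_d)\geqslant\binom nm^{-1}(cm^{-d})^m\prod_{i=0}^m\lambda_{s_i}(Q_{d-1}).\tag{3}$$

1\) Let $d=2$. Then $\lambda_s(Q_1)=(2l)^s/s!$. Take $m=\lfloor n/(2\ln n)\rfloor$, so that $s_i\sim2\ln n$. The $n$-th roots of the three factors in (3) are asymptotic to $1$, $e^{-1}$ and $el/\ln n$. This gives (2).

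2\) Let $d\geqslant3$. Take $m=\lfloor n/(\ln n\,\ln\ln n)\rfloor$. The $n$-th roots of the first two factors tend to 1. Since $\ln_{d-2}s_i\sim\ln_{d-1}n$, the induction hypothesis gives (2).

Letting $l\to D$, we obtain the lower bound in Theorem 3.

## 5. Estimation of the measure of $\Omega_n^{\rm nest}$ from above

Give a pattern with $n$ plates the weight $\tau^n$, and put

$$Z(B,\tau)=\sum_{n\geqslant0}\tau^n\lambda_n(B),\qquad W_d(\tau)=\sup_BZ(B,\tau).$$

The supremum is over all convex bodies in $\mathbb R^d$ of diameter at most $D$. In this section constants depend only on $d$ and $D$. We shall prove that

$$\ln_dW_d(\tau)\leqslant(D+o(1))\,\tau\qquad(\tau\to\infty).\tag{4}$$

The induction starts in the plane. There we use Mikkov's ribbon coordinates [1, Section 3], and the fact that there are at most $C^n$ unlabelled simple planar graphs on $n$ vertices [8].

**Lemma 3.** Estimate (4) holds for $d=2$.

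**Proof.** Fix $0<\delta<1/2$ and put $\eta=\tau^{-6/\delta}$. Let $p\leqslant\pi D$ be the perimeter of $B$, which is also the measure of lines meeting $B$. Call a segment *long* if its length exceeds $\eta$, and *short* otherwise. A *rung* is a short segment which does not end on a short segment, and on which no segment ends.

Delete all rungs. Since nothing ends on them, the other cuts can still be made in the same order. We get a nested pattern, the *skeleton*. Let $\Lambda(m,k)$ be the volume of skeletons with $m$ long and $k$ short segments.

Every rung is a chord of a cell of the skeleton, with both ends on long segments or on $\partial B$. A line produces two chord ends where it crosses a long segment, and one where it crosses $\partial B$. So the possible chords have measure at most $\frac12(4mD+2p)$, and

$$Z(B,\tau)\leqslant\sum_{m,k}\tau^{m+k}\Lambda(m,k)\,e^{\tau(2mD+p)}.\tag{5}$$

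We estimate $\Lambda(m,k)$ in two ways.

1\) Cover $B$ by vertical ribbons of width $\eta/4$, and also by horizontal ones, using $J\leqslant C/\eta$ ribbons in all. Every long segment crosses both edges of some ribbon, and we assign it to one such ribbon.

Record the shape of a cutting tree, with the cell below each line as its first branch. Record also the signs of the slopes, the nodes which are long, and their ribbons. There are at most $C^{m+k}J^m$ records. The record determines the order in which segments assigned to one ribbon cross it, because two segments are separated by the line of their last common ancestor in the tree (which may be the line of one of them).

Describe a long line by the positions $q,r$ at which it meets the edges of its ribbon. Then $d\mu\leqslant(4/\eta)\,dq\,dr$. If $m_i$ segments are assigned to ribbon $i$, their $q$-coordinates lie in a prescribed order in an interval of length $D$, and so do their $r$-coordinates. One record therefore has volume at most

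$$p^k\Big(\frac{4D^2}{\eta}\Big)^m\prod_i\frac1{(m_i!)^2}\leqslant p^k\Big(\frac{4D^2J^2}{\eta}\Big)^m\frac1{(m!)^2}.$$

Summing over the records, we get

$$\Lambda(m,k)\leqslant C^{m+k}\,\eta^{-4m}\,(m!)^{-2}.\tag{6}$$

2\) Draw an arrow from each segment to every segment on which it ends. Mark the arrow "left" or "right" according to the end, and mark the segments "long" or "short". The graph is simple and planar: shorten each segment slightly and contract it to a point, keeping the removed end pieces as edges. Hence there are at most $C^{m+k}$ marked graphs.

The graph has no directed cycle, so its vertices can be numbered with all arrows pointing to earlier vertices. Given the graph, the first $i$ lines determine the first $i$ segments. The next line ranges over a set of measure at most $p$, and at most $2\eta$ if its segment ends on a short one.

Suppose that $t$ segments of the skeleton end on short segments. Each short segment of the skeleton either is one of these $t$, or carries an end of one of them. Thus $k\leqslant3t$, and

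$$\Lambda(m,k)\leqslant C^{m+k}\,\eta^{k/3}.\tag{7}$$

Multiply (6) to the power $1-\delta$ by (7) to the power $\delta$, and substitute in (5). Put $\alpha=2(1-\delta)>1$ and $x=C\tau\eta^{-4}e^{2D\tau}$. Since $\eta^{\delta/3}=\tau^{-2}$, for large $\tau$ we have

$$Z(B,\tau)\leqslant e^{\tau p}\sum_k\Big(\frac C\tau\Big)^k\sum_m\frac{x^m}{(m!)^\alpha}\leqslant2e^{\tau p}\exp(\alpha x^{1/\alpha}).$$

Hence $\limsup\tau^{-1}\ln_2W_2(\tau)\leqslant D/(1-\delta)$. Letting $\delta\to0$ proves the lemma.

For the induction step, call a body of diameter at most $D$ *thin* if it lies between two parallel hyperplanes at distance $\varepsilon$. The number $\varepsilon<1$ will be chosen later. Every cell of a pattern in a thin body is thin.

**Lemma 4.** Let $B$ be thin, and let $B_0$ be its orthogonal projection onto one of the two hyperplanes. Then

$$\lambda_j(B)\leqslant\lambda_j(B_0)+C^j\varepsilon .$$

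**Proof.** By Lemma 2 and the bound $4^jj!$, it suffices to show that the $j$-tuples of hyperplanes meeting $B$ for which some chamber meets $B$ but not $B_0$ have measure at most $C^j\varepsilon$.

Put the origin in $B$ and write $h_i=\{x:\langle u_i,x\rangle=\varrho_i\}$, with $|u_i|=1$ and $|\varrho_i|\leqslant D$. In these coordinates $d\mu$ is a constant multiple of $du\,d\varrho$. Fix the normals and one of the $2^j$ sign vectors of a chamber. Reversing some normals, we may assume that all signs are positive.

Let $U\subset\mathbb R^j$ be the set of those $\varrho$ for which some $x\in B_0$ satisfies $\langle u_i,x\rangle>\varrho_i$ for all $i$. Put $\mathbf 1=(1,\dots,1)$. The sets $U+t\mathbf 1$ increase with $t$. If the chamber meets $B$ but not $B_0$, then

$$\varrho\in\big((U+\varepsilon\mathbf 1)\setminus U\big)\cap[-D,D]^j .$$

The translates of this set by $k\varepsilon\mathbf 1$, for integers $0\leqslant k\leqslant1/\varepsilon$, are disjoint and lie in $[-D,D+1]^j$. So its volume is at most $\varepsilon(2D+1)^j$. Summing over the signs and integrating over the normals proves the lemma.

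Lemma 4 is useful only for small $j$. The next lemma shows that small $j$ are enough.

**Lemma 5.** Let $g_j=\tau^j\sup\lambda_j(B)$, the supremum being over thin bodies. If for some $s\geqslant1$

$$\sum_{j=s}^{2s-1}g_j\leqslant\frac1{6s},\tag{8}$$

then $Z(B,\tau)\leqslant2\sum_{j<s}g_j$ for every thin $B$.

**Proof.** From a cutting tree, repeatedly detach a minimal subtree with at least $s$ nodes, where a subtree consists of a node and all its remaining descendants. Each detached *block* is connected and has between $s$ and $2s-1$ nodes. In the end fewer than $s$ nodes remain at the root.

Call a pattern *complete* if it has a non-empty cutting tree which splits entirely into connected blocks of these sizes. Let $y_k$ be the supremum, over thin bodies, of the total weight of complete patterns with at most $k$ blocks. Then $y_0=0$.

The top block of a complete pattern produces at most $2s$ cells. Each of them is uncut or holds a complete pattern with fewer blocks. Hence

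$$y_{k+1}\leqslant(1+y_k)^{2s}\sum_{j=s}^{2s-1}g_j .$$

By (8) and induction, $y_k\leqslant1/(2s)$ for all $k$. An arbitrary nested pattern consists of $j<s$ initial cuts, followed by complete patterns in some of the $j+1$ cells. Therefore

$$Z(B,\tau)\leqslant\sum_{j<s}g_j\Big(1+\frac1{2s}\Big)^{j+1}\leqslant2\sum_{j<s}g_j .$$

The lemma is proved.

**Lemma 6.** If $d\geqslant3$ and $W_{d-1}$ is finite, then for large $\tau$

$$\ln_2W_d(\tau)\leqslant C\tau^3\big(\tau+\ln W_{d-1}(\tau+1)\big).\tag{9}$$

**Proof.** Put

$$T=W_{d-1}(\tau+1),\qquad L=\tau+\ln T,\qquad s=\lceil\tau^2L\rceil,\qquad\varepsilon=e^{-\tau s}.$$

Since $\lambda_j(B_0)\leqslant T(\tau+1)^{-j}$, Lemma 4 gives

$$g_j\leqslant Te^{-j/(\tau+1)}+(C\tau)^j\varepsilon .$$

For $s\leqslant j<2s$ the first term is at most $e^{-(\tau-2)L}$, and the second is at most $(C^2\tau^2e^{-\tau})^s$. As $s\leqslant2L^3$, both are less than $1/(12s^2)$ for large $\tau$. So (8) holds. Also $g_j\leqslant2T$ for $j<s$. By Lemma 5,

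$$Z(B,\tau)\leqslant4sT\leqslant1/\varepsilon\qquad\text{for thin }B.\tag{10}$$

A body which is not thin has volume at least $v=(\varepsilon/2)^d/d!$. Indeed, it contains $d+1$ points, each at distance more than $\varepsilon/2$ from the affine hull of the preceding ones.

Let $Z_n(B)$ be the total weight of nested patterns with at most $n$ plates, and let $V$ be the volume of $B$. We show by induction on $n$ that, for a suitable $A$ independent of $n$ and $B$,

$$Z_n(B)\leqslant\varepsilon^{-1}e^{AV^2}.\tag{11}$$

This holds for $n=0$, and it holds for thin $B$ by (10). Otherwise, let the first cut $h$ divide $B$ into parts of volumes $V_+$ and $V_-$. The induction hypothesis gives

$$Z_n(B)\leqslant1+\tau\varepsilon^{-2}e^{AV^2}\int_{h\cap B\ne\emptyset}e^{-2AV_+V_-}\,d\mu(h).$$

Let $t$ be the distance from $h$ to the nearer of the two supporting hyperplanes of $B$ parallel to it. Each part contains a homothetic copy of $B$ with ratio $t/D$, and the larger part has volume at least $V/2$. Thus $2V_+V_-\geqslant v^2(t/D)^d$, and the integral is at most

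$$C\int_0^\infty e^{-Av^2(t/D)^d}\,dt=C_1(Av^2)^{-1/d}.$$

Choose $A=v^{-2}(2C_1\tau/\varepsilon)^d$. Then $Z_n(B)\leqslant1+\frac12\varepsilon^{-1}e^{AV^2}$, which gives (11).

Since $\tau\leqslant1/\varepsilon$, we have $A\leqslant C\varepsilon^{-4d}$. Letting $n\to\infty$ in (11) gives $\ln W_d(\tau)\leqslant C\varepsilon^{-4d}$. Hence $\ln_2W_d(\tau)\leqslant C\tau s$, and (9) follows. The lemma is proved.

Suppose that (4) holds in dimension $d-1\geqslant2$. Then $\ln W_{d-1}(\tau+1)\leqslant\exp_{d-2}((D+o(1))\tau)$. As $d-2\geqslant1$, the powers of $\tau$ in (9) are absorbed by the term $o(1)$. So (4) holds in dimension $d$, and by Lemma 3 it holds for all $d\geqslant2$.

Now fix $0<t<1$ and take $\tau=tD^{-1}\ln_{d-1}n$. By (4), $\ln W_d(\tau)=o(n)$. Hence

$$\lambda_n(K)^{1/n}\leqslant\frac{W_d(\tau)^{1/n}}{\tau}=\frac{D+o(1)}{t\,\ln_{d-1}n}.$$

Letting $t\to1$ and using (2), we obtain Theorem 3.

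It remains to verify the Corollary. The statements on infinite volume follow from Theorems 1 and 2. Since $Z(a)=Z(K,a)$, its finiteness and its upper bound follow from (4).

Put $n(t)=\lfloor\exp_{d-1}(taD)\rfloor$ and fix $0<t_1<t_2<1<t_3$. For large $a$, Theorem 3 shows that the term of $Z(a)$ with $n=n(t_2)$ is at least $t_2^{-n/2}$. As $t_2$ is arbitrarily close to 1, this gives $\ln_dZ(a)\sim aD$.

The terms with $n\leqslant n(t_1)$ add up to at most $(Ca)^{n(t_1)+1}$. This is $o(Z(a))$, because $n(t_1)\ln a=o(n(t_2))$. Each term with $n\geqslant n(t_3)$ is at most $t_3^{-n/2}$, so the sum of these terms tends to zero. Thus $n(t_1)<N<n(t_3)$ with probability tending to 1, and the Corollary is proved.

## ОБЪЁМ МНОЖЕСТВА МНОГОГРАННЫХ МОЗАИК В СТАРШИХ РАЗМЕРНОСТЯХ

**Резюме**

Изучаются разбиения выпуклого тела диаметра $D$ в $\mathbb R^d$ на выпуклые ячейки посредством $n$ связных плоских перегородок, образующих только Т-образные стыки. В отличие от плоского случая, при $d\geqslant3$ полная мера таких разбиений бесконечна: величина $\ln\lambda(\Omega_n)$ имеет порядок $n^d$. Для выпуклых перегородок при $d\geqslant4$ этот порядок равен $n^2$. Для разбиений, получаемых последовательным делением ячеек, полная мера конечна в любой размерности, причём $\lambda(\Omega_n^{\rm nest})^{1/n}\sim D/\ln_{d-1}n$.
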